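\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\grad}{\nabla}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title{First-order methods that reach second-order sequential\\
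optimality in nonlinear conic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fukuda and Okabe introduced second-order approximate Karush--Kuhn--Tucker
conditions (AKKT2) for nonlinear second-order cone programming. We prove that
these conditions are reached, with probability one, by a sequential quadratic
programming method that neither evaluates nor estimates second derivatives. It
is enough that each step carries a random relative error, which may be
arbitrarily small, and that the first-order stopping tolerances decrease fast
enough. No constraint qualification, strict complementarity or {\L}ojasiewicz
inequality is assumed. The result follows from a saddle avoidance theorem that
needs no active manifold and applies to every convex cone definable in an
o-minimal structure. Its proof is an induction on the symmetries of blow-up
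limits. We also show that a random starting point cannot replace the errors. On
a smooth problem with nondegenerate linear constraints, the exact method
converges from an open set to a point that violates even the weak second-order
necessary condition.
\end{abstract}

\section{Introduction}

The subject of this paper is the conic problem
\begin{equation}
\label{eq:cp}\tag{CP}
\underset{x\in\R^n}{\mathrm{minimize}}\ f(x)
\qquad\mathrm{subject\ to}\quad G(x)\in\mathcal C,
\end{equation}
where $f$ and $G$ are of class $C^2$ and $\mathcal C$ is a closed convex cone.
The cone is assumed to be definable in an o-minimal structure, as the Lorentz,
semidefinite, copositive, power and exponential cones are. The functions $f$
and $G$ need not be definable. Our main instance is the second-order cone
program
\begin{equation}
\label{eq:socp}\tag{SOCP}
\underset{x\in\R^n}{\mathrm{minimize}}\ f(x)
\qquad\mathrm{subject\ to}\quad h(x)=0,\quad g_i(x)\in\mathcal K_i,\quad
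i=1,\dots,m,
\end{equation}
in which $\mathcal K_i=\{(u_0,\bar u)\mid u_0\ge\norm{\bar u}\}$,
$\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$, $G=(h,g)$ and
$\mathcal C=\{0\}\times\mathcal K$.

Sequential optimality conditions describe the limit points of algorithms when
Lagrange multipliers may not exist~\cite{AHM11}. The second-order condition
AKKT2 was defined for nonlinear programming in~\cite{AHRS17}, for
\eqref{eq:socp} by Fukuda and Okabe~\cite{FO25}, and for semidefinite programs
in~\cite{LYF25}. Under Robinson's constraint qualification (CQ) and the weak
constant rank property (WCR), it implies the weak second-order necessary
condition (WSONC) studied in~\cite{FHM23}. The penalty and augmented Lagrangian
methods of~\cite{AHRS17,FO25,LYF25} reach AKKT2 by imposing a second-order
condition on the solution of each subproblem.

A more surprising statement appears in \cite[Theorem~5.2]{FO25}: a sequential
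quadratic programming (SQP) method whose subproblems are all \emph{convex}
reaches AKKT2 without a CQ. That statement needs a further hypothesis. For the
minimization of $-x^2$ subject to $1-x^2\ge0$, the method never leaves the
starting point $0$, where AKKT2 fails. The question it raises remains. Can a
method that never looks for negative curvature attain second-order sequential
optimality on degenerate problems?

For smooth unconstrained problems, a random starting point makes gradient
descent avoid strict saddles~\cite{Lee19}. The extensions to nonsmooth and
constrained problems use random starting points~\cite{DD22}, occasional
perturbations~\cite{DDD22} or stochastic gradients~\cite{BHS24,DDJ21,QMMZ26}.
They assume an active manifold, or a $C^2$ Moreau envelope, so that the dynamics
near the saddle reduce to smooth ones. For nondegenerate conic programs this is
essentially strict complementarity. Its failure has recently been examined for
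a class of sparse optimization problems~\cite{Sparse26}, and relaxed
second-order points of functions with Lipschitz gradient can be computed by
applying a second-order method to a smoothing~\cite{GS26}. Without strict
complementarity, projected gradient descent can fail to satisfy the
second-order condition on the whole critical cone~\cite{NLR18}. This does not
decide the matter for WSONC or AKKT2.

We answer the question as follows.
\begin{itemize}
\item Gradient descent with arbitrarily small random \emph{relative} errors
almost surely accumulates only at second-order points
(Theorem~\ref{thm:main}). The function needs only a Lipschitz gradient and
definable blow-up limits. The escape time is logarithmic, and the probability
that a first-order test stops the method near a saddle is polynomially small in
the tolerance.
\item Consequently, a first-order SQP method reaches AKKT2 almost surely. With
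a fixed penalty parameter, all its parameters are explicit
(Theorem~\ref{thm:sqp}). With an increasing one, it also covers problems that
have no Lagrange multipliers (Theorem~\ref{thm:nocq}). In that case one
sequence of tolerances serves all problems of a given format, although we prove
only that this sequence exists.
\item With exact steps the conclusion fails on an open set of starting points,
for every small step size (Theorem~\ref{thm:counter}). Definability cannot be
omitted either, and the conclusion does not extend to the whole critical cone.
\end{itemize}

Relative errors vanish together with the gradient, and the method remains a
descent method. The errors therefore cannot carry the iterates away from a
saddle by their own size, and no linearization is available to amplify them. We
instead rescale the function by the current step length, and prove that the
logarithm of that length has positive drift. The proof is an induction on the
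symmetries of the rescaled limits, modeled on Federer's dimension
reduction~\cite{Fed70}.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:existing} recalls
AKKT2 and relates it to the exact penalty function. The avoidance theorem is
proved in Section~\ref{sec:main}. Section~\ref{sec:alg} contains the algorithms
and the examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Norms are Euclidean, $\Ball(x,\varrho)$ is an open ball, $\Pi_X$ is the
projection onto a closed convex set $X$, and $\log$ has base $2$. We fix an
o-minimal structure on the real field; the reader may take ``definable'' to
mean semialgebraic. We use three standard facts~\cite{vdD98}. An infinite
definable subset of $\R$ contains an interval. A definable family of nonempty
sets has a definable selection. A definable function of one variable is
continuous for large arguments. We also need the following consequence of the
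Marker--Steinhorn theorem.

\begin{theorem}[\cite{MS94,vdD05}]
\label{thm:ms}
Let $\{\psi_b\}$ be a definable family of functions $\R^n\to\R$. If a sequence
$\{\psi_{b_j}\}$ converges pointwise, then its limit is definable. The
parameters $b_j$ need not be bounded.
\end{theorem}

For functions that are not twice differentiable, we express second-order
stationarity through quadratic minorants.

\begin{definition}
\label{def:so}
Let $\Psi\colon\R^n\to\R$ be continuous and $\eps>0$. A point $y$ is
\emph{$\eps$-supported} if there is $v$ with $\norm v\le\eps$ such that
\[
\Psi(u)\ge\Psi(y)+\inner v{u-y}-\tfrac\eps2\norm{u-y}^2
\quad\text{for all $u$ near $y$.}
\]
A point at distance less than $\eps$ from an $\eps$-supported point is an
\emph{$\eps$-second-order point}. A \emph{second-order point} is one that has
this property for every $\eps>0$.
\end{definition}

Thus $x^*$ is a second-order point when $(0,0)$ lies in the closure of the
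second-order subjet of $\Psi$ at $x^*$ in the sense of~\cite{CIL92}. For the
approximate version, compare \cite[Proposition~4.1]{DDD22}. If $\Psi$ is $C^2$,
the condition says that $\grad\Psi(x^*)=0$ and $\grad^2\Psi(x^*)\succeq O$.

\begin{lemma}
\label{lem:moreau}
Let $\Psi+\frac{M'}2\norm\cdot^2$ be convex and finite, and let
$\alpha,\theta\in(0,1]$ with $\alpha M'\le1/2$. Define
\begin{equation}
\label{eq:envelope}
F(x):=\theta\alpha\min_q\Big\{\Psi(x+q)+\frac1{2\alpha}\norm q^2\Big\},
\end{equation}
and let $q(x)$ be the minimizer.
\begin{enumerate}[(a)]
\item The map $q$ is $1$-Lipschitz, and $\grad F=-\theta q$.
\item Every $\eps$-second-order point of $F$ is a
$2\eps/(\theta\alpha)$-second-order point of $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) is \cite[Lemma~2.5]{DD22}. Let $y$ be $\eps$-supported for $F$, and
put $q=q(y)$. Then $\theta\norm q=\norm{\grad F(y)}\le\eps$. Moreover,
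$\theta\alpha\Psi(u+q)+\frac\theta2\norm q^2\ge F(u)$ for all $u$, with
equality at $u=y$. Hence $y+q$ is $\eps/(\theta\alpha)$-supported for $\Psi$,
and (b) follows.
\end{proof}

\section{Existing optimality conditions}
\label{sec:existing}

Let $x^*$ be feasible for \eqref{eq:socp}. Write $I_0$, $I_B$ and $I_I$ for the
sets of indices $i$ at which $g_i(x^*)$ is, respectively, zero, a nonzero
boundary point and an interior point of $\mathcal K_i$. The Lagrangian is
$L(x,\mu,\omega)=f(x)+\inner{h(x)}\mu-\inner{g(x)}\omega$. For $i\in I_B$, the
function $c_i(x):=\norm{\overline{g_i(x)}}-[g_i(x)]_0$ is $C^2$ near $x^*$.
With $\Gamma_i=\mathrm{diag}(1,-1,\dots,-1)$, put
\begin{align*}
\sigma(x,\omega)&:=-\sum_{i\in I_B}\frac{[\omega_i]_0}{[g_i(x)]_0}
Dg_i(x)^\top\Gamma_iDg_i(x),\\
S(x,x^*)&:=\{d\mid Dh(x)d=0;\ Dg_i(x)d=0,\ i\in I_0;\
\inner{\grad c_i(x)}d=0,\ i\in I_B\}.
\end{align*}

\begin{definition}[{\cite[Definition~4.1]{FO25}}]
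\label{def:akkt2}
The feasible point $x^*$ satisfies AKKT2 if there are $x^j\to x^*$, $\mu^j$,
$\omega^j\in\mathcal K$ and $\eps_j\to0$ such that:
\begin{enumerate}[(a)]
\item $\grad_xL(x^j,\mu^j,\omega^j)\to0$;
\item $\omega_i^j\to0$ for $i\in I_I$, and for $i\in I_B$ either
$\omega_i^j\to0$, or the $\omega_i^j$ are nonzero boundary points of
$\mathcal K_i$ and the direction of $\overline{\omega_i^j}$ tends to that of
$-\overline{g_i(x^*)}$;
\item $d^\top\big(\grad_x^2L(x^j,\mu^j,\omega^j)+\sigma(x^j,\omega^j)\big)d
\ge-\eps_j\norm d^2$ for all $d\in S(x^j,x^*)$.
\end{enumerate}
\end{definition}

In \cite{FO25}, item (c) is written on all of $\R^n$, after adding free
multiples of the squares of the linear forms that define $S(x^j,x^*)$. The two
versions are equivalent by Finsler's lemma.

WSONC holds at $x^*$ if $\grad_x^2L+\sigma$ is positive semidefinite on
$S(x^*,x^*)$ for some Lagrange multiplier. WCR means that $\dim S(x,x^*)$ is
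constant for $x$ near $x^*$.

\begin{theorem}[{\cite[Theorem~4.10]{FO25}}]
\label{thm:wsonc}
Under Robinson's CQ and WCR, AKKT2 implies WSONC.
\end{theorem}

We connect Definitions~\ref{def:so} and~\ref{def:akkt2} through the functions
\[
\varphi(x):=\dist(G(x),\mathcal C),\qquad \Psi_\rho:=f+\rho\varphi .
\]

\begin{lemma}
\label{lem:akkt2}
Let $x^*$ be feasible for \eqref{eq:socp}. Suppose that $y^j\to x^*$,
$\eps_j\to0$, and $y^j$ is $\eps_j$-supported for $\Psi_{\rho_j}$, where the
$\rho_j>0$ are arbitrary. Then $x^*$ satisfies AKKT2.
\end{lemma}

\begin{proof}
For some $v^j\to0$, the point $y^j$ is a strict local minimizer of
$f_j+\rho_j\varphi$, where
$f_j(x):=f(x)-\inner{v^j}x+\eps_j\norm{x-y^j}^2$. We first find $t_j>0$ and
local minimizers $x^j\to x^*$ of $f_j+\frac{t_j}2\varphi^2$. If
$\varphi(y^j)>0$, take $x^j=y^j$ and $t_j=\rho_j/\varphi(y^j)$; this works
because $y^j$ minimizes $\frac{t_j}2\varphi^2-\rho_j\varphi$. If
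$\varphi(y^j)=0$, then $y^j$ is a strict local minimizer of $f_j$ on the
feasible set. The minimizers of $f_j+\frac t2\varphi^2$ on a small closed ball
around $y^j$ then tend to $y^j$ as $t\to\infty$, and we take $t_j$ large.

Put $\mu^j=t_jh(x^j)$ and $\omega_i^j=t_j\Pi_{\mathcal K_i}(-g_i(x^j))$.
Stationarity of $x^j$ gives (a). For large $j$ we have $\omega_i^j=0$ if
$i\in I_I$, and
\[
\omega_i^j=\tfrac{t_j}2\max\{0,c_i(x^j)\}\,(1,-n_i),\qquad
n_i:=\overline{g_i(x^j)}/\norm{\overline{g_i(x^j)}},\qquad i\in I_B.
\]
So (b) holds along a subsequence. Near $x^*$,
\[
\varphi^2\le\norm h^2+\sum_{i\in I_0}\norm{g_i-\Pi_{\mathcal K_i}(g_i(x^j))}^2
+\frac12\sum_{i\in I_B}\big(c_i-\min\{0,c_i(x^j)\}\big)^2,
\]
with equality at $x^j$. Hence $x^j$ remains a local minimizer when $\varphi^2$
is replaced by this $C^2$ function. For $d\in S(x^j,x^*)$ and
$u_i=Dg_i(x^j)d$, the second-order necessary condition reads
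\[
d^\top\grad_x^2L(x^j,\mu^j,\omega^j)d
+\sum_{i\in I_B}\frac{[\omega_i^j]_0}{\norm{\overline{g_i(x^j)}}}
\big(\norm{\bar u_i}^2-\inner{n_i}{\bar u_i}^2\big)\ge-2\eps_j\norm d^2 .
\]
Here $\inner{n_i}{\bar u_i}=[u_i]_0$, so the expression in parentheses equals
$-u_i^\top\Gamma_iu_i$ and is nonnegative. Also
$0<[g_i(x^j)]_0<\norm{\overline{g_i(x^j)}}$ whenever $\omega_i^j\ne0$. The sum
is therefore at most $d^\top\sigma(x^j,\omega^j)d$, which proves (c).
\end{proof}

\begin{remark}
If $x^*$ is a local minimizer, the same proof applies with $y^j=x^*$ and
$v^j=0$. So Assumption~4.6 of~\cite{FO25} is not needed for the necessity of
AKKT2. The semidefinite counterpart of this fact is in~\cite{LYF25}.
\end{remark}

\section{Gradient sequences with random relative errors}
\label{sec:main}

Fix $\ell,\Delta,\delta_0,\pi_0\in(0,1)$ with $\delta_0\le\Delta$ and
$\ell(1+\Delta)<1$. The functions $F$ and $\Phi$ of this section are defined on
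$\R^n$ and have $\ell$-Lipschitz gradients; the step size is absorbed in the
function. We write $r(x)$ for the norm of the gradient at $x$, and study
\begin{equation}
\label{eq:iter}
x^{k+1}=x^k-\grad F(x^k)+r_k\xi^k,\qquad r_k:=r(x^k),\qquad
\norm{\xi^k}\le\Delta,
\end{equation}
always with $r_0>0$. With $B:=-\log(1-\ell(1+\Delta))$ and
$b:=(1-\Delta^2)/2$, we have
\begin{equation}
\label{eq:basic}
\norm{x^{k+1}-x^k}\le2r_k,\qquad|\log(r_{k+1}/r_k)|\le B,\qquad
F(x^{k+1})\le F(x^k)-br_k^2 .
\end{equation}
The last inequality follows from
$F(x+d)\le F(x)+\frac12\norm{\grad F(x)+d}^2-\frac12r(x)^2$.

\begin{definition}
A random sequence $\{\xi^k\}$ with $\norm{\xi^k}\le\Delta$ is an
\emph{admissible noise} if the law of each $\xi^k$, conditional on the past, is
at least $\pi_0$ times the uniform distribution on $\Ball(0,\delta_0)$.
\end{definition}

The errors may be biased and dependent. The simplest example is the
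\emph{uniform noise}, whose terms are independent and uniform on
$\Ball(0,\delta_0)$. A \emph{path} is a finite sequence \eqref{eq:iter} with
deterministic errors of norm at most $\delta_0$. Conditional on the past of a
stopping time, the rest of an admissible noise is again admissible. So any
estimate that is uniform over starting points and admissible noises can be
applied at stopping times. All exponential tails below are uniform over
admissible noises.

For $a$ with $r(a)>0$, define the rescaled function
\[
F^a(w):=\frac{F(a+r(a)w)-F(a)}{r(a)^2}.
\]
It belongs to the set $\mathcal X$ of functions $\Phi$ with $\ell$-Lipschitz
gradient, $\Phi(0)=0$ and $\norm{\grad\Phi(0)}=1$. By the Arzel\`a--Ascoli
theorem, $\mathcal X$ is compact for the metric
\[
d_{\mathcal X}(\Phi,\Phi'):=\sup_w
\frac{\norm{\grad\Phi(w)-\grad\Phi'(w)}}{(1+\norm w)^2},
\]
which describes locally uniform convergence of functions and gradients. We have
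$(F^a)^w=F^{a+r(a)w}$. The map $w\mapsto a+r(a)w$ carries the iterates of $F^a$
from $0$ to those of $F$ from $a$, for the same noise. In particular,
$Y_k:=\log(r_k/r_0)$ is a continuous function of
$(F^{x^0},\xi^0,\dots,\xi^{k-1})$.

\begin{definition}
For $\Phi\in\mathcal X$, the \emph{doubling time} $T_\Phi$ is the first $k$ at
which the iterates of $\Phi$ from $0$ satisfy $r_k>2$. We call $\Phi$
\emph{repelling} if $k\,\Prob(T_\Phi>k)\to0$ as $k\to\infty$, uniformly over
admissible noises.
\end{definition}

The main theorem rests on four lemmas. The first turns repulsion into drift.

\begin{lemma}
\label{lem:drift}
Let $\mathcal R\subset\mathcal X$ be a compact, possibly empty, set of
repelling functions. There are an open set $\mathcal U\supset\mathcal R$ and
constants $\eta,A,A'>0$ such that the following holds for all $F$, $x^0$ and
admissible noises. Call $k$ \emph{exceptional} if $F^{x^k}\notin\mathcal U$,
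and let $\nu_k$ be the number of exceptional indices smaller than $k$.
\begin{enumerate}[(a)]
\item $\Prob(Y_k\le\eta k-A\nu_k)\le Ae^{-\eta k}$ for all $k$.
\item If the number of exceptional indices before the doubling time has an
exponential tail, then $F^{x^0}$ is repelling.
\item Let $O$ be open and $s>0$, and suppose that $F^x\in\mathcal U$ whenever
$x\in O$ and $0<r(x)<s$. Let $T$ be the first $k$ with $x^k\notin O$ or
$r_k\ge s$. Then $T<\infty$ almost surely, and
\[
\Exp\sum_{k<T}\norm{x^{k+1}-x^k}\le A's .
\]
If $\Ball(x^0,2A's)\subset O$, then with probability at least $1/2$ we have
$x^T\in O$ and $r_T\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\Phi\in\mathcal R$, choose $N_\Phi\ge1$ such that
$(1+BN_\Phi)\Prob(T_\Phi>N_\Phi)\le1/2$ for all admissible noises. The stopping
time $\tau_\Phi:=\min\{T_\Phi,N_\Phi\}$ is a function of the noise alone, and
the iterates of $\Phi$ satisfy $\Exp Y_{\tau_\Phi}\ge1/2$. By uniform
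continuity of $Y_1,\dots,Y_{N_\Phi}$, the same stopping time gives
$\Exp Y_{\tau_\Phi}\ge1/4$ for every function in an open neighborhood of
$\Phi$. Let $\mathcal U$ be the union of finitely many such neighborhoods
covering $\mathcal R$, and let $N\ge1$ bound the corresponding $N_\Phi$.

Divide time into blocks starting at $0=k_0<k_1<\cdots$. If $k_j$ is
exceptional, its block has length one. Otherwise, its length is given by the
stopping rule of the first neighborhood that contains $F^{x^{k_j}}$. Then
\[
X_j:=Y_{k_j}-\tfrac j4+\big(B+\tfrac14\big)
\#\{i<j\mid k_i\text{ is exceptional}\}
\]
is a submartingale with bounded increments. By Azuma's inequality, except on an
event whose probability is exponentially small in $k$, we have $X_j>-j/8$ for
all $j\ge k/N$. Taking the least $j$ with $k_j\ge k$, we obtain
\[
Y_k>\frac k{8N}-BN-\big(B+\tfrac14\big)\nu_k .
\]
This proves (a) for $k\ge16BN^2$. The other $k$ are covered by enlarging $A$.

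(b) If the doubling time exceeds $k$, then $Y_k\le1$. So either the event in
(a) occurs, or $\nu_k>(\eta k-1)/A$. Both possibilities have exponentially
small probability.

(c) For $i\ge1$, let $T_i$ be the first $k<T$ with $r_k\ge2^{-i}s$, if there is
one. No index smaller than $T$ is exceptional, and $\log(r_k/r_{T_i})<i$ for
$T_i\le k<T$. Applying (a) at $T_i$, we get $\Prob(T>T_i+k)\le Ae^{-\eta k}$
for $k\ge i/\eta$. Hence the expected number of $k<T$ with $r_k\ge2^{-i}s$ is
at most $A_1i$, for a constant $A_1$. If $T>0$, then $T_i=0$ for large $i$, so
$T<\infty$ almost surely. Moreover,
$\Exp\sum_{k<T}r_k\le\sum_{i\ge1}2^{1-i}sA_1i=4A_1s$. We take $A'=8A_1$. The
last assertion follows from Markov's inequality.
\end{proof}

\begin{lemma}
\label{lem:steer}
Let $Q$ be compact and $\Omega$ open, and suppose that from each point of $Q$
some path enters $\Omega$. Then the number of visits to $Q$ before the first
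entrance into $\Omega$ has an exponential tail. The same holds for the union of
the images of $Q$ under any translations and dilations that commute with
\eqref{eq:iter} and preserve $\Omega$.
\end{lemma}

\begin{proof}
A path still enters $\Omega$ after small changes of its starting point and its
errors. By compactness and admissibility, there are $N$ and $\pi>0$ such that,
from every point of $Q$ or of its images, the iterates enter $\Omega$ within
$N$ steps with probability at least $\pi$. Apply this at every $(N+1)$st visit.
\end{proof}

We next measure the symmetry of a definable function $\Phi$. Let
\[
V(\Phi):=\{v\mid\grad\Phi(w+v)=\grad\Phi(w)\text{ for all }w\}.
\]
This group is a linear subspace, because a nontrivial definable subgroup of
$\R$ contains an interval and so equals $\R$. Let $E:=V(\Phi)^\perp$, and let
$P$ be the orthogonal projection onto $E$. For $v\in V(\Phi)$, the difference
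$\Phi(w+v)-\Phi(w)$ does not depend on $w$. Hence
\begin{equation}
\label{eq:split}
\Phi(w)=\Phi(Pw)+\inner lw\quad\text{for some }l\in V(\Phi).
\end{equation}
We call $\Phi$ \emph{homogeneous} with center $c$ if
$\grad\Phi(c+tw)=t\grad\Phi(c+w)$ for all $w$ and all $t>0$. It suffices to
know this for one $t\ne1$, since the valid values of $t$ form a definable
multiplicative group. Set
\[
\sym\Phi:=\begin{cases}
2\dim V(\Phi)+1,&\text{if $\Phi$ is homogeneous,}\\
2\dim V(\Phi),&\text{otherwise.}\end{cases}
\]
Item (a) below adapts the construction of a subgroup from an unbounded
definable curve~\cite{PS99}. Item (b) is the usual step of dimension reduction.

\begin{lemma}
\label{lem:sym}
Let $\Phi$ and $\Phi'$ be definable, with $\Phi^{a_j}\to\Phi'$ for some
$a_j\in E$. Then $\sym\Phi'>\sym\Phi$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\Phi$ is not homogeneous and $\norm{a_j}+1/r(a_j)\to\infty$;
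\item $\Phi$ is homogeneous with center $0$, $\norm{a_j}=1$ and $r(a_j)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $V(\Phi)\subset V(\Phi')$.

(a) By definable selection, there is a curve $a(t)\in E$, continuous for large
$t$, such that $s(t):=r(a(t))>0$,
\[
\norm{a(t)}+1/s(t)\ge t\quad\text{and}\quad
d_{\mathcal X}(\Phi^{a(t)},\Phi')\le1/t .
\]
For $t'\ge t$, put $v=(a(t')-a(t))/s(t)$ and $\lambda=s(t')/s(t)$. As a
function of $t'$, the quantity $\norm v+|\log\lambda|$ is continuous and
unbounded, and it vanishes at $t$. Choose $t'$ at which it equals $1$. We have
$\grad\Phi^{a(t)}(v+\lambda w)=\lambda\grad\Phi^{a(t')}(w)$. Letting
$t\to\infty$ along a subsequence, we find $v\in E$ and $\lambda>0$ with
$\norm v+|\log\lambda|=1$ and
\[
\grad\Phi'(v+\lambda w)=\lambda\grad\Phi'(w)\quad\text{for all }w.
\]
If $\lambda=1$, then $v\in V(\Phi')\setminus V(\Phi)$. Otherwise $\Phi'$ is
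homogeneous with center $v/(1-\lambda)$.

(b) We may assume that $a_j\to u\in E$. For fixed $t$ and
$\lambda_j=1+tr(a_j)$, homogeneity gives
$\grad\Phi^{a_j}(w+ta_j)=\lambda_j\grad\Phi^{a_j}(w/\lambda_j)$. In the limit,
$u\in V(\Phi')$. So $\dim V(\Phi')>\dim V(\Phi)$.
\end{proof}

A \emph{tilted minimizer} of $\Phi$ is a local minimizer of
$\Phi-\inner v\cdot$ for some vector $v$. The next lemma is the central step.

\begin{lemma}
\label{lem:induction}
Let $\mathcal M\subset\mathcal X$ be closed, with $\Phi^a\in\mathcal M$
whenever $\Phi\in\mathcal M$ and $\grad\Phi(a)\ne0$. Suppose that every member
of $\mathcal M$ is definable and has no tilted minimizer. Then every member of
$\mathcal M$ is repelling.
\end{lemma}

\begin{proof}
Since $\sym\le2n+1$, we can use downward induction. Let $\Phi\in\mathcal M$,
and assume that all members with a larger value of $\sym$ are repelling. Take
$E$, $P$ and $l$ as in \eqref{eq:split}. Note that $\Phi^a=\Phi^{Pa}$, and that
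translations by $V(\Phi)$ commute with \eqref{eq:iter}.

\medskip\noindent\emph{Case 1: $\Phi$ is not homogeneous.}
Let $\mathcal R\subset\mathcal M$ be the set of limits described in
Lemma~\ref{lem:sym}(a). It is compact, and its members are repelling by the
induction hypothesis. Apply Lemma~\ref{lem:drift} to it. By compactness of
$\mathcal X$, there is $R$ such that $k$ can be exceptional only when $Px^k$
lies in the compact set
\[
Q:=\{u\in E\mid r(u)>0,\ \norm u+1/r(u)\le R\}.
\]
We start at $x^0=0$, where $r_0=1$, and verify the hypothesis of
Lemma~\ref{lem:drift}(b).

Suppose that $l=0$. Then $\Phi$ is bounded below on $Q+V(\Phi)$, and each
exceptional step decreases $\Phi$ by at least $b/R^2$. So the number of
exceptional indices is bounded.

Suppose that $l\ne0$, so that $r\ge\norm l$ everywhere. By
Lemma~\ref{lem:steer}, it suffices to show that from every point some path
enters $\Omega:=\{r>2\}$. Assume that this fails for some point, and let $Z$ be
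the set of points reached by paths from it. Thus $r\le2$ on $Z$.

If $PZ$ is unbounded, fix a large $k$ and start the uniform noise at $a\in Z$
with $\norm{Pa}>R+4k$. The iterates stay in $Z$ and their steps have length at
most $4$. Hence $\nu_k=0$ and $Y_k\le\log(2/\norm l)$ with probability one.
This contradicts Lemma~\ref{lem:drift}(a).

If $PZ$ is bounded, let $u$ minimize $\Phi$ on its closure. By continuity of
the iteration, that closure contains the ball of $E$ with center
$u':=u-P\grad\Phi(u)$ and radius $\delta_0\norm l$. Since $u'$ is obtained by a
gradient step for $\Phi|_E$, we have $\Phi(u')\le\Phi(u)$. So $u'$ is a local
minimizer of $\Phi|_E$. By \eqref{eq:split} it is a tilted minimizer of $\Phi$,
a contradiction.

\medskip\noindent\emph{Case 2: $\Phi$ is homogeneous.}
The gradient vanishes at the center, so $l=0$. Move the center to the origin
and subtract a constant. Then $\Phi(tw)=t^2\Phi(w)$ for $t>0$,
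$\Phi=\Phi\circ P$, and $\Phi^{ta}=\Phi^a$. We must show that $\Phi^a$ is
repelling for every noncritical $a$.

Let $\mathcal R$ be the compact set of limits described in
Lemma~\ref{lem:sym}(b). Its members are repelling, and we apply
Lemma~\ref{lem:drift} to it. There is $\eps>0$ such that
\begin{equation}
\label{eq:cone}
\Phi^a\in\mathcal U\quad\text{whenever}\quad0<r(a)<\eps\norm{Pa}.
\end{equation}

\emph{Step 1: $\Phi^a$ is repelling if $\Phi(a)\le0$.}
We may assume that $r(a)=1$, and start at $x^0=a$. At an exceptional index
$k\ge1$ before the doubling time, \eqref{eq:basic} and \eqref{eq:cone} give
\[
b\le-\Phi(x^k)\le\tfrac12\norm{Px^k}^2\le\frac{r_k^2}{2\eps^2}\le\frac2{\eps^2}.
\]
Thus the step decreases $\Phi$ by at least $2b^2\eps^2$, starting from a value
in $[-2/\eps^2,0]$. The number of such indices is bounded, and
Lemma~\ref{lem:drift}(b) applies.

\emph{Step 2: from every noncritical point, some path enters
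$\Omega:=\{\Phi<0\}$.}
Assume that this fails for some point. Let $Z$ be the cone of all $tPw$, where
$t>0$ and $w$ is reached by a path from that point. The points of $Z$ are
noncritical, and no path from any of them enters $\Omega$. Let $u$ minimize
$\Phi$ over the unit vectors of $\overline Z$, and put $\lambda:=\Phi(u)\ge0$.

Suppose first that $r(u)>0$. Then $\overline Z$ contains the ball of $E$ with
center $u':=u-\grad\Phi(u)\ne0$ and radius $\delta_0r(u)$. The function
$\chi:=\frac12\norm\cdot^2-\Phi$ is convex and $\grad\chi(u)=u'$, so
\[
\chi(u'/\norm{u'})\ge\chi(u)+\norm{u'}-\inner{u'}u\ge\chi(u).
\]
Hence $\Phi(u')\le\lambda\norm{u'}^2$, while $\Phi\ge\lambda\norm\cdot^2$ on
$\overline Z$. Near $u'$, therefore, $\Phi$ lies above the convex function
$\lambda\norm{P\cdot}^2$, and the two agree at $u'$. This makes $u'$ a tilted
minimizer, a contradiction.

Suppose now that $r(u)=0$. Then $\Phi(u)=0$ by Euler's identity. By
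\eqref{eq:cone}, we have $\Phi^a\in\mathcal U$ for all noncritical $a$ in some
ball $O=\Ball(u,2\varrho)$. Put $s=\varrho/(2A')$, and choose
$x^0\in Z\cap\Ball(u,\varrho)$ with $\Phi(x^0)<bs^2$. By
Lemma~\ref{lem:drift}(c) for the uniform noise, some path from $x^0$ reaches a
point where $r\ge s$. By \eqref{eq:basic}, its next point lies in $\Omega$.
This is again a contradiction.

\emph{Step 3: every $\Phi^a$ is repelling.}
Consider
\[
\mathcal R':=\mathcal R\cup
\{\Phi^a\mid a\in E,\ \norm a=1,\ r(a)>0,\ \Phi(a)\le0\}.
\]
This set is compact, since the limits with $r(a)\to0$ belong to $\mathcal R$.
Its members are repelling by Step~1. Apply Lemma~\ref{lem:drift} anew, to
$\mathcal R'$. For some $\eps'>0$, an index $k$ can now be exceptional only if
$\Phi(x^k)>0$ and $Px^k/\norm{Px^k}$ lies in the compact set
$\{u\in E\mid\norm u=1,\ r(u)\ge\eps'\}$. The iterates never leave $\Omega$
once they enter it. By Step~2 and Lemma~\ref{lem:steer}, the total number of
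exceptional indices has an exponential tail. Lemma~\ref{lem:drift}(b) completes
the proof.
\end{proof}

\subsection{Avoidance of saddle points}

\begin{definition}
A family $\mathcal G$ of functions with $\ell$-Lipschitz gradients is
\emph{tame} if every limit of a sequence $F_j^{a_j}$, with $F_j\in\mathcal G$,
$\{a_j\}$ bounded and $0<\norm{\grad F_j(a_j)}\to0$, is definable.
\end{definition}

A single $C^2$ function is tame, since its limits are quadratic. A single
definable function is tame by Theorem~\ref{thm:ms}. Lemma~\ref{lem:tame} will
provide the families needed for \eqref{eq:cp}.

\begin{theorem}
\label{thm:main}
Let $\mathcal G$ be tame and $\eps\in(0,1)$. There are $C,\kappa>0$ such that
the following holds for every $F\in\mathcal G$, every noncritical $x^0$ and
every admissible noise. Let $\bar r:=\min\{1,r_0\}$, and let $D$ be the set of
points of norm at most $1/\eps$ that are not $\eps$-second-order points of $F$.
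Then
\begin{enumerate}[(a)]
\item $\Prob(x^k\in D\text{ and }r_k\le\gamma\bar r\text{ for some }k)\le
C\gamma^\kappa$ for all $\gamma\in(0,1)$;
\item $\Exp\,\#\{k\mid x^k\in D\}\le C\,(1+\log(1/\bar r))$.
\end{enumerate}
In particular, almost surely every accumulation point of $\{x^k\}$ is a
second-order point of $F$.
\end{theorem}

\begin{proof}
Write $D(F)$ for $D$. Let $\mathcal M$ be the set of limits of sequences
$F_j^{a_j}$ with
\[
F_j\in\mathcal G,\qquad 0<s_j:=\norm{\grad F_j(a_j)}\to0,\qquad
\limsup_j\,\dist(a_j,D(F_j))\le\eps/2 .
\]
It is closed, and its members are definable. It is stable under rescaling,
because $(F_j^{a_j})^w=F_j^{a_j+s_jw}$.

Suppose that $w_0$ is a local minimizer of $\Phi-\inner v\cdot$ for such a
limit $\Phi$. Adding $\frac\eps2\norm{\cdot-w_0}^2$ makes it strict. For large
$j$, the function $F_j^{a_j}-\inner v\cdot+\frac\eps2\norm{\cdot-w_0}^2$ then
has a local minimizer $w_j\in\Ball(w_0,1)$. Rescaling does not change second
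derivatives, and $\grad F_j(a_j+s_jw_j)\to0$. So, for large $j$, the point
$a_j+s_jw_j$ is $\eps$-supported for $F_j$ and lies at distance less than
$\eps$ from $D(F_j)$. This is impossible. Hence Lemma~\ref{lem:induction}
applies, and we may use Lemma~\ref{lem:drift} with $\mathcal R=\mathcal M$.

All constants below are independent of $F$, $x^0$ and the noise. Let $O$ and
$O'$ be the open neighborhoods of $D$ of radii $\eps/2$ and $\eps/4$. By
compactness of $\mathcal X$, there is a positive
$s_0\le\min\{1,\eps/(8A')\}$ such that $F^x\in\mathcal U$ whenever $x\in O$ and
$0<r(x)<s_0$.

The number of iterates in $O$ with $r_k\ge s_0$ is at most a constant $J$. To
see this, let $R=2/\eps$ and let $\underline r$ be the infimum of $r$ on
$\Ball(0,R)\supset O$. The oscillation of $F$ on this ball is at most
$2R(\underline r+2R)$, and each such iterate decreases $F$ by at least
$b\max\{\underline r,s_0\}^2$. It follows from Lemma~\ref{lem:drift}(a) that,
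for every starting point,
\begin{equation}
\label{eq:stay}
\Prob(x^0,\dots,x^{k-1}\in O\text{ and }Y_k\le\eta k-AJ)\le Ae^{-\eta k}.
\end{equation}

An \emph{excursion} begins at the first time, from the end of the previous one
on, at which $x^k\in O'$. It ends at the next exit from $O$. By
Lemma~\ref{lem:drift}(c), each excursion contains an iterate in $O$ with
$r_k\ge s_0$ with conditional probability at least $1/2$. So the expected
number of excursions is at most $2J$. It therefore suffices to prove (a) and
(b) for one excursion, conditionally on its beginning.

(a) We may assume that $\gamma$ is small. Put $s=\sqrt\gamma\,\bar r$, and let
$T$ be the first time in the excursion at which $r_k\ge s$, or its end if there
is none. Suppose that the excursion begins with $r_k<s$. Then $k>0$ and
$x^{k-1}\notin O'$, and the last step had length at most $2^{B+1}s\le\eps/8$.
So the excursion begins at distance at least $\eps/8$ from $D$. By
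Lemma~\ref{lem:drift}(c), it reaches $D$ before time $T$ with probability at
most $8A's/\eps$.

After time $T$, the inequality $r_k\le\gamma\bar r$ requires $r$ to fall by the
factor $\sqrt\gamma$. This takes at least $k_\gamma:=\log(1/\sqrt\gamma)/B$
steps. Since $\log\sqrt\gamma\le-AJ$, estimate \eqref{eq:stay} shows that it
happens within the excursion with probability at most
$\sum_{k\ge k_\gamma}Ae^{-\eta k}$. Both probabilities are bounded by a
constant times a positive power of $\gamma$.

(b) Let $k'$ be the first visit to $D$ in the excursion, if there is one. By
the bound just proved, $\max\{0,\log(1/r_{k'})\}$ has expectation at most
$C_1+\log(1/\bar r)$ on this event. If the excursion lasts more than $k+J$
further steps, then $r_{k'+i}<1$ for some $i\in[k,k+J]$. By \eqref{eq:stay},
this has conditional probability at most $(J+1)Ae^{-\eta k}$ as soon as
$\eta k\ge AJ+\log(1/r_{k'})$. Summing over $k$ gives (b).

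Finally, a point that is not a second-order point lies in the interior of $D$
for some rational $\eps$. By (b), almost surely each of these countably many
sets is visited finitely often.
\end{proof}

\section{Algorithms that reach AKKT2 points}
\label{sec:alg}

We return to \eqref{eq:cp}, under the following standing hypothesis.

\begin{assumption}
\label{ass:bound}
There is $M\ge1$ such that $\norm{\grad^2f(x)}\le M$ and
$\norm{D^2G(x)[d,d]}\le M\norm d^2$ for all $x$ and $d$.
\end{assumption}

\subsection{The sequential quadratic programming method}

Given $\rho,\alpha>0$, let $p(x)$ be the step of the convex elastic subproblem
\begin{equation}
\label{eq:sub}
\begin{array}{ll}
\underset{p,\,u}{\mathrm{minimize}}&
\inner{\grad f(x)}p+\dfrac1{2\alpha}\norm p^2+\rho\norm u\\[6pt]
\mathrm{subject\ to}&G(x)+DG(x)p+u\in\mathcal C .
\end{array}
\end{equation}
The method is
\begin{equation}
\label{eq:sqp}
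x^{k+1}=x^k+\theta\big(p^k+\delta\norm{p^k}\zeta^k\big),\qquad p^k:=p(x^k),
\end{equation}
where the $\zeta^k$ are independent and uniform on the unit ball. We require
\begin{equation}
\label{eq:param}
0<\theta\le\tfrac12,\qquad0<\delta\le\tfrac14,\qquad
0<\alpha\le\frac{\delta^2}{4M_\rho},\qquad M_\rho:=M(1+\rho).
\end{equation}
The function $\Psi_\rho+\frac{M_\rho}2\norm\cdot^2$ is convex
\cite[Lemma~4.2]{DP19}. Let $F$ and $q$ be given by \eqref{eq:envelope} with
$\Psi=\Psi_\rho$. As in \cite{DP19,DDD22}, we compare $p$ with the gradient of
this envelope.

\begin{lemma}
\label{lem:compare}
Under \eqref{eq:param}, we have $\norm{p(x)-q(x)}\le\frac47\delta\norm{q(x)}$
for all $x$. If $p^0\ne0$, then \eqref{eq:sqp} is an instance of
\eqref{eq:iter} with an admissible noise, for $\ell=\Delta=1/2$,
$\delta_0=2\delta/7$ and $\pi_0=4^{-n}$.
\end{lemma}

\begin{proof}
The vector $p$ minimizes the $1/\alpha$-strongly convex function
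\[
d\mapsto f(x)+\inner{\grad f(x)}d+\rho\dist(G(x)+DG(x)d,\mathcal C)
+\frac1{2\alpha}\norm d^2 .
\]
The vector $q$ minimizes the $(1/\alpha-M_\rho)$-strongly convex function
$\Psi_\rho(x+d)+\frac1{2\alpha}\norm d^2$. These functions differ by at most
$\frac{M_\rho}2\norm d^2$. Adding their two growth inequalities, we obtain
\[
\norm{p-q}^2\le\frac{\alpha M_\rho}{2-\alpha M_\rho}(\norm p^2+\norm q^2)
\le\frac{16\delta^2}{127}(\norm p^2+\norm q^2).
\]
So $q=0$ implies $p=0$. Otherwise $t:=\norm{p-q}/\norm q$ satisfies
$127t^2\le16\delta^2((1+t)^2+1)$. As $16\delta^2\le1$, this gives first
$t\le1/7$ and then $t\le4\delta/7$.

Write $p^k+\delta\norm{p^k}\zeta^k=q+\norm q\xi^k$, with $q=q(x^k)$. Since
$\grad F=-\theta q$, this turns \eqref{eq:sqp} into \eqref{eq:iter}. Given the
past, $\xi^k$ is uniform on a ball whose center has norm at most $4\delta/7$
and whose radius lies in $[6\delta/7,8\delta/7]$. That ball contains
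$\Ball(0,2\delta/7)$ and is contained in $\Ball(0,1/2)$.
\end{proof}

\begin{lemma}
\label{lem:tame}
Fix $\mathcal C$, $M$, $\rho$, $\alpha$ and $\theta$. Consider a family of data
$(f,G)$ that satisfy Assumption~\ref{ass:bound} and whose second derivatives
are equicontinuous on bounded sets. Then the corresponding envelopes $F$ form a
tame family.
\end{lemma}

\begin{proof}
Let $s=\norm{\grad F(a)}>0$. By Lemma~\ref{lem:moreau}(a),
$\norm{q(a+sw)}\le s/\theta+s\norm w$. Therefore
\[
F^a(w)=\min_{\norm u\le2\norm w+1/\theta}
\Big\{\frac{\theta\alpha\Psi_\rho(a+su)-F(a)}{s^2}
+\frac\theta2\norm{u-w}^2\Big\}.
\]
In this formula, replace $f$ and $G$ by their second-order Taylor polynomials
at $a$. The distance to $\mathcal C$ is Lipschitz. So, for fixed $w$, the
change tends to zero with $s$, uniformly over the data and over bounded $a$.
The modified functions belong to one definable family, whose parameters are
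$s$, $F(a)$ and the Taylor coefficients. Theorem~\ref{thm:ms} now applies.
\end{proof}

\begin{theorem}
\label{thm:sqp}
Let \eqref{eq:param} hold and $p^0\ne0$. Almost surely, every accumulation
point $x^*$ of the sequence \eqref{eq:sqp} is a second-order point of
$\Psi_\rho$. For \eqref{eq:socp}, every feasible such $x^*$ satisfies AKKT2,
and it satisfies WSONC if Robinson's CQ and WCR hold there.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:compare} and~\ref{lem:tame}, Theorem~\ref{thm:main} applies
to $\mathcal G=\{F\}$. The assertions follow, in turn, from
Lemma~\ref{lem:moreau}(b), Lemma~\ref{lem:akkt2} and Theorem~\ref{thm:wsonc}.
\end{proof}

\begin{remark}
At an infeasible second-order point of $\Psi_\rho$, we have
$\grad f+\rho\grad\varphi=0$. Suppose that $\norm{\grad\varphi}\ge c>0$ at the
infeasible points of a compact set, and that $\rho c>\norm{\grad f}$ on that
set. Then all accumulation points in the set are feasible. This is the usual
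situation in which a fixed penalty parameter suffices.
\end{remark}

\subsection{The method without constraint qualifications}

When multipliers do not exist, $\rho$ must tend to infinity and each run of
\eqref{eq:sqp} must be stopped. Theorem~\ref{thm:main}(a) shows that a
first-order test is enough for this.

\begin{algorithm}[htb]
\caption{First-order SQP method with increasing penalty}
\label{alg:outer}
\begin{algorithmic}[1]
\State Choose $\theta\in(0,1/2]$, $\delta\in(0,1/4]$ and tolerances
$\gamma_j>0$. Draw $y^0$ from a distribution with a density, and set $j:=1$.
\State Set $\rho:=j$, $\alpha:=\alpha_j:=\delta^2/(4M(1+j))$ and
$x^0:=y^{j-1}$.
\State Run \eqref{eq:sqp} until
$\norm{p^k}\le\gamma_j\min\{1,\norm{p^0}\}$.
\State Set $y^j:=x^k$, increase $j$ by one, and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:nocq}
There are numbers $\bar\gamma_j>0$, depending only on $n$, $\mathcal C$, $M$,
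$\theta$ and $\delta$, with the following property. Let $f$ and $G$ satisfy
Assumption~\ref{ass:bound} and have Lipschitz second derivatives, and let $f$
be bounded below. Suppose that $\gamma_j\le\bar\gamma_j$ for all large $j$.
Then Step~3 of Algorithm~\ref{alg:outer} always terminates. Moreover, almost
surely, every accumulation point $x^*$ of $\{y^j\}$ has the following
properties.
\begin{enumerate}[(a)]
\item Along a subsequence, $x^*$ is the limit of $1/j$-supported points of
$\Psi_j$.
\item It is a second-order point of the infeasibility measure $\varphi$.
\item For \eqref{eq:socp}, if $x^*$ is feasible, then it satisfies AKKT2.
\end{enumerate}
For data that are only $C^2$, the same holds with $\bar\gamma_j$ depending on
the data.
\end{theorem}

\begin{proof}
Let $F_j$ be the envelope in round $j$. It is bounded below, so $r_k\to0$ by
\eqref{eq:basic}. By Lemma~\ref{lem:compare},
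$\frac67\norm q\le\norm p\le\frac87\norm q$. Hence Step~3 terminates, and at
termination $r_k\le2\gamma_j\min\{1,r_0\}$.

Let $\mathcal G_j$ be the family of envelopes, in round $j$, of all data that
satisfy Assumption~\ref{ass:bound} and have $j$-Lipschitz second derivatives.
It is tame by Lemma~\ref{lem:tame}, and it contains $F_j$ for large $j$. For
data that are only $C^2$, take $\mathcal G_j=\{F_j\}$ instead. Let $C_j$ and
$\kappa_j$ be given by Theorem~\ref{thm:main} for $\mathcal G_j$ and
$\eps_j:=\theta\alpha_j/(2j)$. Choose $\bar\gamma_j<1/2$ with
$C_j(2\bar\gamma_j)^{\kappa_j}\le2^{-j}$.

Call round $j$ a failure if $\norm{y^j}\le1/\eps_j$ and $y^j$ is not an
$\eps_j$-second-order point of $F_j$. For large $j$, if $y^{j-1}$ is not
critical for $F_j$, the conditional probability of failure is at most $2^{-j}$
by Theorem~\ref{thm:main}(a).

If $y^{j-1}$ is critical, then $y^j=y^{j-1}$. The Lipschitz map $\grad F_j$ has
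derivative zero at almost every point of its zero set, and such points are
second-order points of $F_j$. The point $y^{j-1}$ almost surely avoids the
remaining null set. Indeed, it is either $y^0$ or one of countably many
iterates, each drawn with a conditional density. So failure has probability
zero in this case.

By the Borel--Cantelli lemma, almost surely only finitely many rounds fail.
Together with Lemma~\ref{lem:moreau}(b), this proves (a). Since
$\varphi=(\Psi_j-f)/j$, the points in (a) are $O(1/j)$-supported for $\varphi$,
which proves (b). Item (c) follows from (a) and Lemma~\ref{lem:akkt2}.
\end{proof}

\subsection{Examples}

We first show that the errors are necessary. In the next problem,
\eqref{eq:sqp} with $\delta=0$ is locally the relaxed projected gradient
method. The objective decreases in both directions along a feasible line
through the limit point. Every choice of active set is unstable, but the
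iterates cycle through the active sets in a way that cancels the instability.

\begin{theorem}
\label{thm:counter}
There is a compactly supported $C^\infty$ function $f$ of
$(v_1,v_2,v_3,s_2,s_3,z)\in\R^6$ such that the problem
\[
\mathrm{minimize}\ f(v,s,z)\qquad\mathrm{subject\ to}\quad
s_2\ge|v_2|,\quad s_3\ge|v_3|
\]
has the following properties. The origin is a KKT point that satisfies
Robinson's CQ and WCR, but neither WSONC nor AKKT2. For all $\rho>0$, all
$\theta\in(0,1]$ and all sufficiently small $\alpha$, iteration \eqref{eq:sqp}
with $\delta=0$ converges to the origin from a nonempty open set.
\end{theorem}

\begin{proof}
\emph{A vanishing product.} For $S\subset\{1,2,3\}$, let $P_S$ be the
coordinate projection, and put
\[
H:=\begin{pmatrix}1&1&1\\1&1&-2\\1&-2&1\end{pmatrix},\qquad
E_S(t):=P_S\exp(tP_SHP_S).
\]
We have $E_{\{1,2\}}(1)e_1=a+a'$ and $E_{\{1,3\}}(1)e_1=a-a'$, where $a'$ is a
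nonzero multiple of $(0,1,-1)$ and $a\perp a'$. Now $Ha'=3a'$, and the other
eigenvalues of $H$ are $\pm\sqrt3$. So
$(a-a')^\top e^{tH}(a+a')=a^\top e^{tH}a-e^{3t}\norm{a'}^2$ tends to $-\infty$.
At $t=0$ it equals $(e\cosh1)^2$, so it vanishes at some $t^*>0$. Consequently,
\begin{equation}
\label{eq:zero}
E_{\{1\}}(1)\,E_{\{1,3\}}(1)\,E_{\{1,2,3\}}(t^*)\,E_{\{1,2\}}(1)\,
E_{\{1\}}(1)=0 .
\end{equation}
Let $S(\tau)$ be the schedule of period $\Theta:=4+t^*$ that, from $\tau=0$,
takes the values $\{1\}$, $\{1,2\}$, $\{1,2,3\}$, $\{1,3\}$, $\{1\}$ for the
times $1,1,t^*,1,1$.

There is $\kappa\in(0,1/10)$ such that the following holds for all small
$\alpha$ and all $\theta\in(0,1]$.
\begin{itemize}
\item[(P)] Let $|\tau_{k+1}-\tau_k-\theta\alpha|\le\kappa\theta\alpha$. Let
$D_k$ be diagonal with entries in $[0,1]$, and let its $i$th entry equal that
of $P_{S(\tau_k)}$ unless $\tau_k$ is within $\kappa$ of a switching time of
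the index $i$. Then the product of the matrices
$W_k:=(1-\theta)I+\theta D_k(I+\alpha H)$ over a period
$j\Theta\le\tau_k<(j+1)\Theta$ has norm at most $1/2$.
\end{itemize}
Indeed, let $\kappa,\alpha\to0$. Between the switching windows, $W_k$ is a
constant block triangular matrix $W$, and $W^N\to E_S(t)$ when
$N\theta\alpha\to t>0$. Over a window in which $S$ changes to $S'$, the product
is within $O(\kappa+\alpha)$ of a bounded diagonal matrix $D'$ whose entries on
$S\cap S'$ equal $1$. Since $P_{S'}D'P_S=P_{S'}P_S$, the whole product tends to
\eqref{eq:zero}. These limits are uniform in $\theta$.

\emph{The objective.} Put $\Lambda:=48\Theta/\kappa$ and
$\phi(\tau):=e^{-\sqrt\tau}$. For $i=2,3$, choose a smooth $\Theta$-periodic
function $\beta_i$ with values in $[-\Lambda,1]$. We require $\beta_i=1$ on
$\{\tau\mid i\in S(\tau)\}$, and $\beta_i=-\Lambda$ at distance at least
$\kappa/4$ from this set. Let $b_i(z):=\phi(1/z)\beta_i(1/z)$ for $z>0$, and
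$b_i(z):=0$ otherwise. These functions are $C^\infty$ and flat at $0$. Near the
origin, define
\[
f(v,s,z):=\tfrac13z^3-\tfrac12v^\top Hv-b_2(z)s_2-b_3(z)s_3 .
\]
The constraint map is a coordinate projection, so Robinson's CQ and WCR hold.
The only multiplier at the origin is zero. The $v_1$-axis lies in the subspace
used in WSONC, and $\partial^2f/\partial v_1^2=-1$. Thus WSONC fails, and so
does AKKT2, by Theorem~\ref{thm:wsonc}.

\emph{The iterates.} Let $X$ be the feasible set. At $x\in X$ with
$\norm{\grad f(x)}\le\rho$, we have $x+p(x)=\Pi_X(x-\alpha\grad f(x))$, so the
next iterate is feasible too. The projection of $(\varsigma,w)$ onto the planar
Lorentz cone is $(\varsigma',dw)$, where $d\in[0,1]$ and
$|\varsigma'-\max\{\varsigma,0\}|\le|w|$. Here $d=1$ if $\varsigma\ge|w|$, and
$d=0$ if $\varsigma\le-|w|$. In our case $\varsigma=s_i+\alpha b_i(z)$ and
$w=(v+\alpha Hv)_i$. Hence $v^{k+1}=W_kv^k$ for diagonal matrices $D_k$ whose
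first entry is $1$.

Fix a small $\alpha\le\min\{1/\Lambda,\kappa/10\}$. Put $\tau_k:=1/z^k$ and
$\hat s_i^k:=s_i^k/\phi(\tau_k)$. Start in the open set where
$j\Theta<\tau_0<j\Theta+1/2$ for a large integer $j$,
$|v_i^0|<s_i^0<\alpha\phi(\tau_0)$ for $i=2,3$, and $\norm{v^0}$ is small. We
show by induction that
\begin{equation}
\label{eq:boot}
\tau_k\ge\tau_0,\qquad0\le\hat s_i^k\le4\Theta,\qquad
\norm{v^k}\le\phi(\tau_k)^2 .
\end{equation}
While these bounds hold, $b_i'(z^k)s_i^k=O(\tau_k^2\phi(\tau_k)^2)$, and
therefore
\[
\tau_{k+1}=\tau_k+\theta\alpha+o(1),\qquad
\hat s_i^{k+1}=\hat s_i^k
+\theta\max\{-\hat s_i^k,\alpha\beta_i(\tau_k)\}+o(1).
\]
The errors tend to zero as $j\to\infty$, uniformly in $k$. We take $j$ so large
that they are at most $\kappa\theta\alpha$.

It follows that $\hat s_i$ grows by at most $2$ per unit of $\tau$. Where
$\beta_i=-\Lambda$, it decreases by at least $\Lambda/3$ per unit of $\tau$
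until it is at most $\alpha\Lambda/2$, and then it stays below that level. This
descent takes at most $\kappa/4$ units, plus one step. So
$\hat s_i\le\alpha\Lambda/2+2\Theta<4\Theta$ throughout.

If $i\in S(\tau_k)$, then $\varsigma\ge\alpha\phi(\tau_k)\ge|w|$. If
$i\notin S(\tau_k)$ and $\tau_k$ is not within $\kappa$ of a switching time of
$i$, then $\varsigma\le-\alpha\Lambda\phi(\tau_k)/2\le-|w|$. Thus (P) applies
to every completed period. Since also $\norm{W_k}\le1+3\theta\alpha$, we get
\[
\norm{v^{k+1}}\le C\,2^{-(\tau_{k+1}-\tau_0)/\Theta}\norm{v^0}
\le\phi(\tau_{k+1})^2
\]
if $\norm{v^0}$ is small enough. This proves \eqref{eq:boot}. Hence
$\tau_k\to\infty$, and the iterates converge to the origin.
\end{proof}

\begin{example}[Tameness cannot be omitted]
Keep $H$, $S(\tau)$ and $\Theta$ as above. As $\lambda\to\infty$, we have
$\exp(t(H-\lambda(I-P_S)))\to E_S(t)$ for $t>0$. Take $\lambda$ large, and then
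smooth periodic functions $\chi_2,\chi_3$ close in $L^1$ to the indicators of
$\{i\notin S(\tau)\}$. By \eqref{eq:zero}, the system $\dot u=N(\tau)u$, with
$N:=I+H-\lambda\,\mathrm{diag}(0,\chi_2,\chi_3)$, has a period map of norm at
most $1/2$. Let $\psi$ be smooth, compactly supported and equal to $1$ on
$[-1,1]$. Define
\[
F_0(v,z):=\tfrac12z^2-\tfrac12v^\top Hv
+\frac\lambda2\sum_{i=2,3}\chi_i(-\ln z)\,v_i^2\,\psi(v_i/z),
\]
where the sum is omitted for $z\le0$. The gradient of $F_0$ is Lipschitz, and
$\partial^2F_0/\partial v_1^2=-1$ everywhere. So $F_0$ has no second-order
points.

In the coordinates $u=v/z$ and $\tau=-\ln z$, iteration \eqref{eq:iter} for
$F=\alpha F_0$ reads
\[
\tau^+=\tau+\alpha\big(1+O(\norm u^2+\Delta+\alpha)\big),\qquad
u^+=u+\alpha\big(N(\tau)u+O(\norm u^2+\Delta+\alpha)\big)
\]
as long as $\norm u\le1$. Suppose that $\norm u\le\varrho$ at the start of a
period. By Gronwall's inequality, at the start of the next one
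$\norm u\le\varrho/2+O(\varrho^2+\Delta+\alpha)$. This is at most $\varrho$ if
$\varrho$, and then $\Delta$ and $\alpha$, are small. So, from an open set and
for \emph{every} sequence of errors, the iterates converge to the origin.
\end{example}

\begin{example}[The whole critical cone is out of reach]
This is a version of the examples in \cite{NLR18,DD22} that withstands errors.
Minimize $\frac12x_1^2+x_1x_2-\frac12x_2^2$ over $x\ge0$ by \eqref{eq:sqp},
under \eqref{eq:param}. In the region $0<x_1<\rho/2$, $|x_2|\le\alpha x_1/2$,
we have $p=(-\alpha(x_1+x_2),-x_2)$ and $\norm p\le1.2\,\alpha x_1$. So the
next iterate satisfies
\[
(1-2\theta\alpha)x_1\le x_1^+\le(1-\theta\alpha/2)x_1,\qquad
|x_2^+|\le(1-0.4\,\theta)\alpha x_1/2\le\alpha x_1^+/2 .
\]
The region is invariant, and the iterates tend to the origin. There WSONC
holds, but $(0,1)$ is a critical direction of negative curvature.
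\end{example}

\section{Conclusion}
\label{sec:conclusion}

Second-order sequential optimality in conic programming can be reached without
second-order information. Convex subproblems, first-order stopping tests and
small random relative errors lead almost surely to AKKT2 points, however
degenerate the constraints are. A random starting point alone does not.

Two questions remain. The constants of Theorem~\ref{thm:main}, and hence the
tolerances of Theorem~\ref{thm:nocq}, come from compactness, and we have no
explicit bounds for them. Also, the objective in Theorem~\ref{thm:counter} is
not analytic. We do not know whether a random starting point suffices for
analytic data.

\end{document}
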